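# Minimax estimation of the tail index in a conditional Pareto-Weibull-type model with unknown tail type τ(x) < 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the tail index $\theta(x)$ of the integrated conditional Pareto-Weibull-type model when the tail type $\tau(\cdot)$ is an unknown function of the covariate, bounded away from the Pareto value 1. Under Hölder conditions and a known power bound on the second order term, we prove asymptotic normality over the largest range of rates for which a centred limit can hold uniformly, and we find the minimax error with its exact constant. Dimension and smoothness affect this error only if $\tau(x)\ge 1/2$. Not knowing $\tau(\cdot)$ is asymptotically free exactly when $\tau(x)>1/2$ and $\tau(\cdot)$ is smoother than $\theta(\cdot)$.

**Key words and phrases:** Extremes, minimax estimation, orthogonal score, regression, tail index.

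## 1 Introduction

Gardes *et al.* (2011) proposed a family of tails in which a parameter $\tau\in[0,1]$ fixes the type, from Weibull ($\tau=0$) to Pareto ($\tau=1$), and a parameter $\theta>0$ measures heaviness within that type. Without covariates, El Methni *et al.* (2012) estimated both parameters, and Albert *et al.* (2020) studied the related log-generalized Weibull model. With a random covariate, the case $\tau=0$ was treated by de Wet *et al.* (2016) and Gardes and Girard (2016). Lower bounds for tail indices without covariates are due to Hall and Welsh (1984), Drees (2001) and Beirlant *et al.* (2006).

The closest work is Goegebeur *et al.* (2015). They allow any $\tau(x)\in[0,1]$ and prove that a normalised local average of $k$ log-excesses is asymptotically normal, with rate $\sqrt k$ and variance $\theta^2(x)$. Their estimator needs the value of $\tau(x)$. For $\tau(x)<1$, their theorem also requires $\sqrt k=o(\ln n)$.

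Here $\tau(\cdot)$ is unknown and bounded away from 1. Under (A1)–(A3) below, we obtain a centred normal limit with the same variance whenever $k\to\infty$ and $\sqrt k\,R_n\to0$, for an explicit sequence $R_n$. If $\tau(x)>0$, then $1/R_n$ grows faster than every power of $\ln n$. We show that no estimator has this limit uniformly over a wider range, and that $R_n$ is the exact minimax error. The Pareto case $\tau(x)=1$ is not covered. Our assumptions are not nested with those of Goegebeur *et al.* (2015). They concern a whole neighbourhood of $x$, but they allow the scale of $Y$ an arbitrarily small Hölder exponent at no cost in accuracy.

Let $(X_i,Y_i)$, $i=1,\dots,n$, be a random sample from a law on $\mathbb R^q\times(0,\infty)$. Let $Q(t;z)$ be the quantile of order $1-e^{-t}$ of $\ln Y$ given $X=z$. Thus, given $X=z$, $\ln Y$ is distributed as $Q(E;z)$, with $E$ standard exponential. The model states that, for large $t$,
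$$Q(t;z)=\theta(z)D_{\tau(z)}(t)+\ln\ell\big(\exp D_{\tau(z)}(t);z\big),\qquad D_\tau(t):=\int_1^tu^{\tau-1}du,\tag{1}$$
where $\ell(\cdot;z)$ is slowly varying.

Fix $x$, and write $B(z,h)$ for the closed Euclidean ball. The law of $X$ is fixed, with a density bounded away from zero and infinity on $B(x,1)$. Fix also $\rho<0$, $A>0$, $\bar\tau\in(0,1)$, $M\ge2$, $\alpha,\beta>0$ and $0<\gamma\le\min(\alpha,\beta,1)$, and put
$$b_\tau(t):=A\exp(\rho D_\tau(t)).$$
Let $\mathcal P$ be the class of laws that satisfy the following for all $z,z'\in B(x,1)$.

**Assumption (A1)** *We have $1/M\le\theta(z)\le M$ and $0\le\tau(z)\le\bar\tau$. On $[M,\infty)$, the function $Q(\cdot;z)$ is locally absolutely continuous, and*
$$Q'(t;z)=t^{\tau(z)-1}\big(\theta(z)+\varepsilon(t;z)\big),\qquad|\varepsilon(t;z)|\le b_{\tau(z)}(t).$$

**Assumption (A2)** *There are polynomials $p_1$ of degree less than $\alpha$ and $p_2$ of degree less than $\beta$, with coefficients bounded by $M$, such that*
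$$|\theta(z)-p_1(z-x)|\le M\|z-x\|^\alpha,\qquad|\tau(z)-p_2(z-x)|\le M\|z-x\|^\beta.$$

**Assumption (A3)** *For $t\ge M$, $\ |Q(t;z)-Q(t;z')|\le Mt^M\|z-z'\|^\gamma$.*

In terms of (1), the bound in (A1) reads $|y\ell'(y;z)/\ell(y;z)|\le Ay^\rho$. It is a uniform counterpart of the usual second order condition.

Put $L:=\ln n$. For $s>0$, define $T_s(\tau)\in[1,L]$ and $r_s(\tau)$ by
$$T_s+(2+q/s)|\rho|D_\tau(T_s)=L,\qquad r_s(\tau):=b_\tau(T_s).\tag{2}$$
Let $\kappa=3.591\ldots$ solve $\kappa\ln\kappa=1+\kappa$, and set
$$R_n(\tau):=r_\alpha(\tau)+\Gamma(\tau)\,r_{\alpha\vee\beta}(\tau),\qquad\Gamma(\tau):=\kappa|\rho|L^\tau\ln L.\tag{3}$$
When the argument is omitted, it is $\tau(x)$. The normalising function of Gardes *et al.* (2011) can be written as
$$\mu_\tau(t)=\int_0^\infty(t+u)^{\tau-1}e^{-u}du,$$
which makes sense for all real $\tau$.

The estimator is built in four steps. It uses $\rho,A,\alpha,\beta$, but not $\tau(\cdot)$, $\bar\tau$, $\gamma$, $M$ or the law of $X$. It is set equal to 1 if some quantity below is undefined.

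*Pilots.* Suppose that $p$ indices $i\le n/2$ have $X_i\in B(z,g)$. Let $\widehat Q_g(t;z)$ be the $(\lfloor pe^{-t}\rfloor+1)$-th largest of the corresponding $\ln Y_i$. With $g_0:=n^{-1/(8q)}$ and $t_0:=2L/3$, put
$$J_j(z):=\widehat Q_{g_0}(1.1^{j+1}t_0;z)-\widehat Q_{g_0}(1.1^jt_0;z),\qquad j=0,1.$$
In the manner of Pickands (1975), let $\tilde\tau(z)$ be the point of $[0,1]$ nearest to $\ln(J_1(z)/J_0(z))/\ln1.1$, and let
$$\tilde\theta(z):=\frac{J_0(z)}{t_0^{\tilde\tau(z)}D_{\tilde\tau(z)}(1.1)}.$$
We write $\tilde r_s$ and $\tilde R_n$ for $r_s$ and $R_n$ evaluated at $\tilde\tau(x)$. With $m:=\lceil D_{\tilde\tau(x)}(L)\ln L\rceil$ and $t':=\lfloor t\rfloor-(q+1)m$, the pilots for $Q$ and $Q'$ are
$$\tilde Q(t;z):=\widehat Q_{e^{-m}}(t';z)+\tilde\theta(z)\big(D_{\tilde\tau(z)}(t)-D_{\tilde\tau(z)}(t')\big),\qquad\tilde\sigma(t;z):=\tilde\theta(z)t^{\tilde\tau(z)-1}.$$

*Corrected log-excesses.* For $i>n/2$, with $\tilde Q$ and $\tilde\sigma$ evaluated at $(t;X_i)$, put
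$$V_i(t):=\tilde\sigma+e^t\big(\ln Y_i-\tilde Q-\tilde\sigma\big)\mathbb 1_{\{\ln Y_i>\tilde Q\}}.\tag{4}$$
Each observation has its own threshold, and the pilot errors enter the mean of (4) only through their product. Olma (2021) uses this orthogonality device for truncated conditional means at a fixed level, and Kennedy (2023) studies the smoothing of such pseudo-outcomes after sample splitting. Peng *et al.* (2026) use orthogonalisation for tests in Pareto-type regression.

*Weights of order $s$.* All sums below run over indices larger than $n/2$. Let $h:=\tilde r_s^{1/s}/L$ and
$$N:=\sum_i\mathbb 1_{\{X_i\in B(x,h/L)\}},\qquad w_i^0:=N^{-1}\mathbb 1_{\{X_i\in B(x,h/L)\}}.$$
Let $\Pi(u)$ be the vector of monomials of degree less than $s$, and $\Pi_i:=\Pi((X_i-x)/h)\mathbb 1_{\{X_i\in B(x,h)\}}$. Define
$$w_i:=w_i^0+\Pi_i^\top\Big(\sum_j\Pi_j\Pi_j^\top\Big)^{-1}\Big(\Pi(0)-\sum_jw_j^0\Pi_j\Big).$$
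These weights reproduce polynomials, and their negative part is negligible. The second property is needed for the exact constant.

*The estimator.* As in El Methni *et al.* (2012), two levels serve to separate $\theta$ from $\tau$. Given $t_1$, put $v:=\ln\kappa/(|\rho|L^{\tilde\tau(x)})$, $t_2:=e^{-v}t_1$ and, for $j=1,2$,
$$S_{ij}:=\frac{V_i(t_j)}{\mu_{\tilde\tau(X_i)}(t_j)},\qquad l_{ij}:=\partial_\tau\ln\mu_\tau(t_j)\big|_{\tau=\tilde\tau(X_i)}.$$
If $\beta\le\alpha$, take weights of order $\alpha$ and $t_1=\ln\big(Nv^2/(k\ln^2L)\big)$, and define
$$\widehat\theta(k;x):=\sum_iw_i\,\frac{l_{i1}S_{i2}-l_{i2}S_{i1}}{l_{i1}-l_{i2}}.\tag{5}$$
If $\beta>\alpha$, first take weights of order $\beta$ and $t_1=\ln(N\tilde r_\beta^2/L)$, and compute
$$\widehat\tau:=\sum_iw_i\Big(\tilde\tau(X_i)+\frac{S_{i1}-S_{i2}}{\tilde\theta(X_i)(l_{i1}-l_{i2})}\Big).\tag{6}$$
Then take weights of order $\alpha$ and $t=\ln(N/k)$, and define
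$$\widehat\theta(k;x):=\frac1{\mu_{\widehat\tau}(t)}\sum_iw_iV_i(t).\tag{7}$$
As a benchmark for known $\tau(\cdot)$, we use $\check\theta(k;x):=\sum_iw_iV_i(t)/\mu_{\tau(X_i)}(t)$, with the weights and level of (7).

## 2 Asymptotic properties

In the proofs, $\theta$ and $\tau$ without argument stand for $\theta(x)$ and $\tau(x)$. We put $d:=D_\tau(L)$ and $\delta:=e^{\rho d}$. The letters $c$ and $C$ denote positive constants, and $O^*(u)$ denotes a term bounded by $Cd^Cu$. Bounds and limits are uniform over $\mathcal P$, over the indices with $w_i\neq0$, and over orders $s$ in a fixed interval $[s_0,s_1]\subset(0,\infty)$ that contains all orders used. Since
$$\ln L\le d\le L^{\bar\tau}\ln L\qquad\text{and}\qquad L^\tau\le1+d,$$
we have $d=o(L)$ and $\Gamma=O^*(1)$. Moreover $O^*(\delta^c)\to0$ and $n^{-c}=o(\delta)$ for every $c>0$. The $\sigma$-field generated by the first half of the sample and all the covariates is denoted by $\mathcal F$.

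The first result describes the error of the estimator.

**Theorem 1** *Let the sample of size $n$ be drawn from $P_n\in\mathcal P$. Let $k$ be non-random or computed from the first half of the sample, with $k\to\infty$ in probability and $\mathbb P(k\le L^3R_n^{-2})\to1$. Then*
$$\widehat\theta(k;x)-\theta(x)=\frac{\theta(x)}{\sqrt k}Z_n+\Lambda_n,\qquad Z_n\xrightarrow{D}\mathcal N(0,1),\qquad|\Lambda_n|\le(1+o_{\mathbb P}(1))R_n.\tag{8}$$
*In particular:*

*(a) if $\sqrt k\,R_n\to0$, then $\sqrt k\,(\widehat\theta(k;x)-\theta(x))/\theta(x)\xrightarrow{D}\mathcal N(0,1)$;*

*(b) if $k=L^2\tilde R_n^{-2}$, then for every $\epsilon>0$,*
$$\sup_{P\in\mathcal P}\mathbb P\big(|\widehat\theta(k;x)-\theta(x)|>(1+\epsilon)R_n\big)\longrightarrow0.$$

*The same statements hold for $\check\theta(k;x)$, with $r_\alpha$ and $\tilde r_\alpha$ in place of $R_n$ and $\tilde R_n$.*

**Proof:** We work on the events of Lemmas 2 and 4, which belong to $\mathcal F$ and have probability tending to one. Given $\mathcal F$, each of the sums in (5)–(7) has independent terms. By Lemma 1(ii), $O^*(\delta^{4/3})=o(r_s)$.

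Consider first the two-level construction with weights of order $s$ and $t_1=\ln(N/k_1)$, where $1\le k_1\le L^6r_s^{-2}$. Lemmas 1(i) and 2 give $v\sim\ln\kappa/(|\rho|L^\tau)$. Hence, by the definition of $\kappa$,
$$(1+\kappa)\,v^{-1}\ln L\sim\Gamma.\tag{9}$$
Since $D_\tau(t_1)-D_\tau(t_2)\le L^\tau v$, Lemma 4(c) yields
$$b_\tau(t_1)\le(1+o(1))r_s,\qquad b_\tau(t_2)\le(\kappa+o(1))r_s.\tag{10}$$
Both levels are therefore admissible in the sense of the Appendix. As $vL\to\infty$, we have $t_1-t_2\to\infty$, and Lemma 1(iii) gives $l_{ij}\sim\ln L$ and $l_{i1}-l_{i2}\sim v$.

By Taylor's formula and Lemmas 1(iii) and 2,
$$\frac{\mu_{\tau(X_i)}(t_j)}{\mu_{\tilde\tau(X_i)}(t_j)}=1+l_{ij}\big(\tau(X_i)-\tilde\tau(X_i)\big)+O^*(\delta^{4/3}).$$
Multiplying by the mean in Lemma 3, and using Lemma 2 again, we get
$$\mathbb E(S_{ij}|\mathcal F)=\theta(X_i)+\bar\varepsilon_{ij}+\tilde\theta(X_i)\,l_{ij}\big(\tau(X_i)-\tilde\tau(X_i)\big)+O^*(\delta^{4/3}),\tag{11}$$
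where $|\bar\varepsilon_{ij}|\le(1+o(1))b_\tau(t_j)$. Lemma 3 also gives
$$\operatorname{Var}(S_{ij}|\mathcal F)\sim\theta^2e^{t_j},\qquad\mathbb E(|S_{ij}|^3|\mathcal F)\le Ce^{2t_j}.\tag{12}$$

*The case $\beta\le\alpha$.* Here $s=\alpha$ and $k_1=k(v^{-1}\ln L)^2$. Write (5) as $\sum_iw_i\xi_i$. The third term of (11) cancels in $\xi_i$, so that
$$\mathbb E(\xi_i|\mathcal F)-\theta(X_i)=\frac{l_{i1}\bar\varepsilon_{i2}-l_{i2}\bar\varepsilon_{i1}}{l_{i1}-l_{i2}}+O^*(\delta^{4/3}).$$
By (9) and (10), this is at most $(1+o(1))\Gamma r_\alpha$ in absolute value. Lemma 4(a),(b) then give
$$\big|\mathbb E(\widehat\theta(k;x)|\mathcal F)-\theta\big|\le(1+o(1))\Gamma r_\alpha.\tag{13}$$
Since $t_1-t_2\to\infty$, (12) shows that $\operatorname{Var}(\xi_i|\mathcal F)\sim(v^{-1}\ln L)^2\theta^2e^{t_1}=\theta^2N/k$. By Lemma 4(a),
$$\operatorname{Var}(\widehat\theta(k;x)|\mathcal F)\sim\theta^2/k.\tag{14}$$
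Moreover $\sum_i|w_i|^3\le CN^{-2}$, so the Lyapunov ratio of the sum is at most
$$CN^{-2}e^{2t_1}(e^{t_1}/N)^{-3/2}=Ck_1^{-1/2}\longrightarrow0.$$
The Berry–Esseen inequality, applied given $\mathcal F$, proves (8), with $\Lambda_n$ the conditional bias.

*The case $\beta>\alpha$.* In (6) we have $s=\beta$ and $k_1=L\tilde r_\beta^{-2}$. By (11), the bracket in (6) has conditional mean
$$\tau(X_i)+\frac{\bar\varepsilon_{i1}-\bar\varepsilon_{i2}}{\tilde\theta(X_i)(l_{i1}-l_{i2})}+O^*(\delta^{4/3}).$$
By (12), the conditional standard deviation of $\widehat\tau$ is $O(v^{-1}r_\beta L^{-1/2})$. Lemma 4, (9) and (10) therefore give
$$\theta\,|\widehat\tau-\tau|\ln L\le(1+o_{\mathbb P}(1))\Gamma r_\beta.\tag{15}$$

Now take the weights and the level $t$ of (7), and put
$$\theta^\circ:=\frac1{\mu_\tau(t)}\sum_iw_iV_i(t),\qquad\psi(z):=\frac{\mu_{\tau(z)}(t)}{\mu_\tau(t)}.$$
On $B(x,h)$ we have $\psi=1+o(1)$. With $j_0:=\lceil\alpha/\gamma\rceil$, Taylor's formula and Lemma 1(iii) give
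$$\psi(z)=\sum_{j<j_0}c_j(\tau(z)-\tau)^j+O(\ln^{j_0}L)\|z-x\|^\alpha,\qquad c_j=O(\ln^jL).$$
Insert the polynomials of (A2) and move the monomials of degree at least $\alpha$ to the remainder. This shows that $\theta(z)\psi(z)$ is within $O(\ln^{j_0}L)\|z-x\|^\alpha$ of a polynomial of degree less than $\alpha$. By Lemma 4(b),
$$\sum_iw_i\theta(X_i)\psi(X_i)=\theta+o(r_\alpha).$$
Lemmas 3 and 4 now show that, given $\mathcal F$, $\theta^\circ$ has bias at most $(1+o(1))r_\alpha$, variance $(1+o(1))\theta^2/k$ and Lyapunov ratio $O(k^{-1/2})$. Finally, Lemma 1(iii) and (15) give
$$|\widehat\theta(k;x)-\theta^\circ|=|\theta^\circ|\,\Big|\frac{\mu_\tau(t)}{\mu_{\widehat\tau}(t)}-1\Big|\le(1+o_{\mathbb P}(1))\Gamma r_\beta,$$
and (8) follows.

For any $\alpha$ and $\beta$, the argument used for $\theta^\circ$ applies to $\check\theta(k;x)$, with $\psi$ replaced by 1. Part (a) is immediate from (8). Part (b) follows because $\tilde R_n\sim R_n$ by Lemmas 1(i) and 2, and the sequence $P_n$ is arbitrary. ■

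Neither the range in (a) nor the constant in (b) can be improved, even if $\tau(x)$ is known to lie in a shrinking interval. The proof is a two-point argument of the kind used by Hall and Welsh (1984) and Donoho and Liu (1991).

**Theorem 2** *Fix $\tau_*\in[0,\bar\tau)$, and let $\mathcal P_n$ consist of the laws in $\mathcal P$ with $|\tau(x)-\tau_*|\le R_n(\tau_*)$. Let $\theta_n^*$ be any estimator.*

*(a) For every $\epsilon\in(0,1)$,*
$$\liminf_{n\to\infty}\sup_{P\in\mathcal P_n}\mathbb P\big(|\theta_n^*-\theta(x)|\ge(1-\epsilon)R_n\big)\ge\frac12.$$
*With $r_\alpha$ in place of $R_n$, this holds already over the laws with $\tau(\cdot)\equiv\tau_*$.*

*(b) If $k$ is non-random and $\sqrt k\,(\theta_n^*-\theta(x))/\theta(x)\xrightarrow{D}\mathcal N(0,1)$ along every sequence $P_n\in\mathcal P_n$, then $\sqrt k\,R_n(\tau_*)\to0$.*

**Proof:** We evaluate $d$, $\delta$, (2) and (3) at $\tau_*$. By Lemma 1(i), this changes $R_n$ on $\mathcal P_n$ only by a factor $1+o(1)$. For an order $s$, put $T:=T_s+\ln^2L$ and $b:=b_{\tau_*}(T)$. By Lemma 1(ii), $T\sim L$ and $b\sim r_s$. We use two choices of $s$ and of perturbation sizes $a$ and $a'$:

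- Choice I: $s=\alpha$, $a'=0$ and $a=b$.
- Choice II: $s=\alpha\vee\beta$, $a'=(1-\epsilon/2)\kappa|\rho|T^{\tau_*}b$ and $a=a'\ln T-(1-\epsilon/2)b$.

In both, $a=O^*(r_s)$ and $a'\ln L=O(a)$. If $\beta>\alpha$ and $\tau_*>1/2$, Lemma 1(ii) gives $\Gamma r_\beta=o(r_\alpha)$, and we use Choice I, for which $a\sim R_n$. Otherwise it gives $r_\alpha=O(r_{\alpha\vee\beta})$, and we use Choice II, for which $a\sim(1-\epsilon/2)R_n$. For the statement with $\tau(\cdot)\equiv\tau_*$ we always use Choice I.

*The two laws.* For $\nu\in[-1,1]$, put $\theta_\nu:=1+\nu a$ and $\tau_\nu:=\tau_*+(1-\nu)a'$. Let $Q_\nu(t):=t-1$ on $[0,1]$. For $t>1$, define $Q_\nu$ by integrating
$$Q_\nu'(t):=\operatorname{median}\Big\{t^{\tau_0-1},\ t^{\tau_\nu-1}\big(\theta_\nu-b_{\tau_\nu}(t)\big),\ t^{\tau_\nu-1}\big(\theta_\nu+b_{\tau_\nu}(t)\big)\Big\}.$$
This value lies between $Q_0'(t)=t^{\tau_0-1}$ and $\theta_\nu t^{\tau_\nu-1}$, so it is positive. By construction, $Q_\nu$ satisfies (A1) with parameters $(\theta_\nu,\tau_\nu)$ for large $n$.

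Let $\varphi:\mathbb R^q\to[0,1]$ be smooth, equal to 1 on $B(0,1/2)$ and to 0 outside $B(0,1)$. Put $g:=(da)^{1/s}$, which tends to zero, and $\nu(z):=2\varphi((z-x)/g)-1$. Define $P^-$ by $Q(\cdot;z)=Q_{-1}$, and $P^+$ by $Q(\cdot;z)=Q_{\nu(z)}$. Then $\theta(x)=1\pm a$ under $P^\pm$.

For large $n$, (A2) holds with constant polynomials. Indeed,
$$a|\nu(z)-\nu(x)|\le2a\big(2\|z-x\|/g\big)^s=2^{s+1}d^{-1}\|z-x\|^s,$$
and either $a'=0$, or $a'\le a$ and $s\ge\beta$. For (A3), note that $0\le\partial_\tau D_\tau(t)\le D_\tau(t)\ln t$, whence $|\partial_\tau b_\tau(t)|\le A\ln t$. Each entry of the median is thus Lipschitz in $\nu$ with constant $Ca(1+\ln t)$, and so is the median. Therefore
$$|Q_{\nu(z)}(t)-Q_{\nu(z')}(t)|\le Cat^2g^{-\gamma}\|z-z'\|^\gamma\le Cd^{-1}t^2\|z-z'\|^\gamma.$$
As $2a'=o(R_n)$, both laws belong to $\mathcal P_n$ for large $n$.

*Agreement up to level $T$.* We claim that $Q_\nu=Q_0$ on $[0,T]$ for large $n$ and all $\nu$. It suffices to show that
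$$|t^{\nu a'}-1-\nu a|\le b_{\tau_\nu}(t),\qquad1\le t\le T.\tag{16}$$
This is clear for Choice I. For Choice II, put $y:=|\rho|T^{\tau_*}\ln(T/t)\ge0$. The left side of (16) is at most
$$|a-a'\ln t|+O(a^2)=(1-\epsilon/2)\,b\,|\kappa y-1|+o(b).$$
The line $\kappa y-1$ is the tangent to $e^y$ at $y=\ln\kappa$, so $|\kappa y-1|\le e^y$ for $y\ge0$.

If $\tau_*=0$, then $b_{\tau_*}(t)/b=e^y$. If $\tau_*>0$, then
$$b_{\tau_*}(t)/b=\exp\big(K(1-e^{-y/K})\big),\qquad K:=|\rho|T^{\tau_*}/\tau_*.$$
For $y\le K^{1/3}$, this is at least $e^{y-o(1)}$. For larger $y$, it is at least $\exp(K^{1/3}-1)$, which eventually exceeds $\kappa K\ln T\ge|\kappa y-1|$. In all cases the left side of (16) is at most $(1-\epsilon/2+o(1))b_{\tau_*}(t)$, and Lemma 1(i) gives (16).

*Distance between the samples.* Let $P^0$ use $Q_0$ on $B(x,g)$ and $Q_{-1}$ elsewhere. Put $G_\nu:=Q_0^{-1}\circ Q_\nu$ on $[0,2L]$, and continue $G_\nu$ with slope 1. Replacing $Q_\nu$ by $Q_0\circ G_\nu$ for covariates in $B(x,g)$ changes the law of the sample under $P^\pm$ by at most $ne^{-2L}=1/n$ in total variation.

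Outside $[T,2L]$ we have $G_\nu'=1$. On $[T,2L]$, the ratio $Q_\nu'/Q_0'$ lies between 1 and $\theta_\nu t^{-\nu a'}$, so it equals $1+O(a)$. Since $Q_0'\asymp L^{\tau_0-1}$ on $[L/2,3L]$, we get first $G_\nu(t)=t(1+O(a))$ and then
$$G_\nu'(t)=Q_\nu'(t)/Q_0'(G_\nu(t))=1+O(a).$$
The Kullback–Leibler divergence of $G_\nu(E)$ from $E$ is
$$\int_0^\infty\big(G_\nu(t)-t-\ln G_\nu'(t)\big)e^{-t}dt=\int_0^\infty\big(G_\nu'(t)-1-\ln G_\nu'(t)\big)e^{-t}dt\le Ca^2e^{-T}.$$
By (2), $nr_s^{2+q/s}\asymp e^{T_s}$. The divergence of either modified sample from a sample of $P^0$ is therefore at most
$$Cng^qa^2e^{-T}=O^*\big(e^{T_s-T}\big)=O^*\big(e^{-\ln^2L}\big)\longrightarrow0.$$
By Pinsker's inequality and the triangle inequality,
$$\big\|(P^+)^{\otimes n}-(P^-)^{\otimes n}\big\|_{TV}\longrightarrow0.\tag{17}$$

The events $\{|\theta_n^*-1-a|<a\}$ and $\{|\theta_n^*-1+a|<a\}$ are disjoint, so (17) proves (a). Under the hypothesis of (b), (17) shows that $\sqrt k(\theta_n^*-1+a)$ and $\sqrt k(\theta_n^*-1-a)$ both tend to $\mathcal N(0,1)$ under $P^-$. This forces $\sqrt k\,a\to0$, which is (b). ■

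Thus the minimax error over $\mathcal P$ is $R_n$, and it is $r_\alpha$ when $\tau(\cdot)$ is known. For fixed $\tau=\tau(x)<\bar\tau$, Lemma 1(ii) gives three regimes.

- If $\tau<1/2$, then $R_n\sim\Gamma\,b_\tau(\ln n)$, whatever $q$, $\alpha$ and $\beta$. For $\tau=0$ this is $\kappa|\rho|A(\ln n)^\rho\ln\ln n$, so in that case Theorem 1(a) goes beyond $\sqrt k=o(\ln n)$ only when $\rho<-1$.
- If $\tau=1/2$, then $R_n\sim\Gamma\,b_\tau(\ln n)\exp\{2\rho^2(2+q/(\alpha\vee\beta))\}$. Dimension and smoothness enter the constant.
- If $\tau>1/2$, they enter the rate, since $\ln(r_s/b_\tau(\ln n))\sim(2+q/s)\rho^2(\ln n)^{2\tau-1}/\tau$. Here $R_n\sim r_\alpha$ if $\beta>\alpha$, and $R_n\sim\Gamma r_\alpha$ otherwise.

Not knowing $\tau(\cdot)$ is therefore free if $\tau(x)>1/2$ and $\beta>\alpha$. In every other case it costs a factor of order $(\ln n)^{\tau(x)}\ln\ln n$. The exponent $\gamma$ plays no role.

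The value $1/2$ also governs adaptation to the smoothness of $\theta(\cdot)$, which we treat for $\alpha\ge\beta$. We now write $\mathcal P(\alpha)$ and $R_{n,\alpha}$ to show the dependence on $\alpha$. The upper bound uses the interval intersection rule of Goldenshluger and Nemirovski (1997). The lower bound compares two classes, as in Cai and Low (2005).

**Theorem 3** *Let $\bar\alpha>\beta$ and $\epsilon\in(0,1)$.*

*(a) There is an estimator $\theta_n^*$, not depending on $\alpha$, such that for every $\alpha\in[\beta,\bar\alpha]$,*
$$\sup_{P\in\mathcal P(\alpha)}\mathbb P\big(|\theta_n^*-\theta(x)|>(2+\epsilon)R_{n,\alpha}\big)\longrightarrow0.$$
*If $\bar\tau<1/2$, the factor $2+\epsilon$ can be replaced by $1+\epsilon$.*

*(b) If $\bar\tau>1/2$ and an estimator $\theta_n^*$ has error $O_{\mathbb P}(R_{n,\bar\alpha})$ uniformly on $\mathcal P(\bar\alpha)$, then for every $\alpha\in[\beta,\bar\alpha)$,*
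$$\sup_{P\in\mathcal P(\alpha)}\mathbb P\big(|\theta_n^*-\theta(x)|>(2-\epsilon)R_{n,\alpha}\big)\longrightarrow1.$$

**Proof:** Consider the grid of orders $s=\beta+j/L\le\bar\alpha$, $j=0,1,\dots$. Let $\widehat\theta_s$ be (5) with weights of order $s$ and $k=L^2\tilde R_{n,s}^{-2}$. Let $I_s$ be the closed interval with centre $\widehat\theta_s$ and radius $(1+\epsilon/3)\tilde R_{n,s}$. Take the largest grid point $\hat s$ for which $\bigcap_{s\le\hat s}I_s$ is non-empty, and let $\theta_n^*$ be the midpoint of this intersection.

On $\mathcal P(\alpha)$, (A2) holds with any $s\in[\beta,\alpha]$ in place of $\alpha$, once $M$ is multiplied by a constant. Hence (13) and (14) hold for all these grid points simultaneously, outside an event of probability $o(1)+O(L/n)$. By Chebyshev's inequality, each such $I_s$ misses $\theta$ with conditional probability $O(L^{-2})$. There are $O(L)$ of them, so all contain $\theta$ with probability tending to one.

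In that case $\theta$ and $\theta_n^*$ both lie in $I_{s'}$, where $s'$ is the largest grid point not exceeding $\alpha$. Lemma 1(i) gives $\tilde R_{n,s'}\sim R_{n,\alpha}$, which proves the first claim. If $\bar\tau<1/2$, Lemma 1(ii) gives $R_{n,\beta}\sim R_{n,\alpha}$ uniformly, and Theorem 1(b) applied to $\widehat\theta_\beta$ proves the second.

For (b), fix $\tau_*\in(1/2,\bar\tau)$ and take the laws $P^\pm$ of Choice II, with $\epsilon/2$ in place of $\epsilon$. The law $P^-$ does not depend on the covariate, so it belongs to $\mathcal P(\bar\alpha)$. By Lemma 1, $R_{n,\bar\alpha}=o(a)$, and hence $\theta_n^*=1-a+o_{\mathbb P}(a)$ under $P^-$. By (17), the same is true under $P^+$, where $\theta(x)=1+a$. Since $2a\sim(2-\epsilon/2)R_{n,\alpha}$, the result follows. ■

## Appendix

The lemmas below use the conventions stated at the start of Section 2.

**Lemma 1** *(i) Let $\tau'\in[0,1]$ satisfy $|\tau'-\tau|=O^*(\delta^c)$ for some $c>0$. Then, uniformly in $1\le t\le2L$, we have $t^{\tau'}\sim t^\tau$, $D_{\tau'}(t)-D_\tau(t)\to0$ and $b_{\tau'}(t)\sim b_\tau(t)$. If also $|s'-s|\le1/L$, then $r_{s'}(\tau')\sim r_s(\tau)$.*

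*(ii) We have $T_s\sim L$, and $b_\tau(t)\sim r_s$ whenever $t-T_s=O(\ln^2L)$. Moreover,*
$$\ln\big(r_s/b_\tau(L)\big)\sim(2+q/s)\rho^2L^{\tau-1}d.$$
*In particular, $A\delta\le r_s=\delta^{1+o(1)}$.*

*(iii) As $t\to\infty$, uniformly in $|\tau'|\le2$, we have $\partial_{\tau'}^j\mu_{\tau'}(t)\sim t^{\tau'-1}\ln^jt$ for each $j\ge0$, and $\partial_{\tau'}\ln\mu_{\tau'}(t)=\ln t+O(1/t)$.*

**Proof:** (i) On $[1,2L]$,
$$|t^{\tau'-\tau}-1|\le(2L)^{|\tau'-\tau|}-1=O^*(\delta^c).$$
Since $D_\tau(2L)=O(d)$, the first three claims follow. The left side of the equation in (2) has slope at least 1 in $T_s$. It changes by $o(1)$, uniformly on $[1,L]$, when $(s,\tau)$ is replaced by $(s',\tau')$. Thus $T_{s'}(\tau')-T_s(\tau)\to0$, and the last claim follows because $D_\tau'\le1$ on $[1,\infty)$.

(ii) By (2), $L-T_s=O(d)=o(L)$. The mean value theorem gives
$$d-D_\tau(T_s)\sim L^{\tau-1}(L-T_s)=o(d).$$
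Using (2) again, $L-T_s\sim(2+q/s)|\rho|d$, which yields the expansion. The claim on $b_\tau(t)$ holds because $L^{\tau-1}\ln^2L\to0$.

(iii) The $j$-th derivative equals $\int_0^\infty(t+u)^{\tau'-1}\ln^j(t+u)e^{-u}du$. Both claims follow from $0\le\ln(t+u)-\ln t\le u/t$. ■

Let $\mathcal Z$ consist of $x$ and of those $X_i$, $i>n/2$, that lie in $B(x,\delta^{1/(2s_1)})$. By (A2), $\theta(z)-\theta$ and $\tau(z)-\tau$ are $O(\delta^c)$ on this ball, so Lemma 1(i) applies to $\tau(z)$. With $c_*:=\kappa^{1/\rho}/2$, we call a level $t$ *admissible* if $c_*L\le t\le L$ and $b_\tau(t)\le\delta^{3/4}$.

**Lemma 2** *There is an event $\Omega_n\in\mathcal F$, with $\mathbb P(\Omega_n)\to1$, on which the following holds for all $z\in\mathcal Z$ and all admissible $t$:*
$$|\tilde\tau(z)-\tau(z)|+|\tilde\theta(z)-\theta(z)|=O^*(\delta^{2/3}),$$
*and $\tilde Q(t;z)=Q(t+\Delta;z)$ for some $\Delta=O^*(\delta^{2/3})$.*

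**Proof:** Fix $z\in B(x,1/2)$, $g\le1/2$ and $u\in[c_*L/2,L]$ such that
$$\eta:=L\big(e^u/(ng^q)\big)^{1/2}\le1.$$
By Chernoff's inequality, the number $p$ of first-half covariates in $B(z,g)$ is at least $cng^q$, except with probability $e^{-cL^2}$. Put
$$y_\pm:=Q(u\pm\eta;z)\pm M(2L)^Mg^\gamma.$$
By (A1), $Q'$ is positive and bounded at large levels. Together with (A3), this shows that, given any covariate in $B(z,g)$, $\ln Y$ exceeds $y_+$ with probability at most $e^{-u-\eta}$, and exceeds $y_-$ with probability at least $e^{-u+\eta}$.

Apply Chernoff's inequality given the covariates. Except with probability $2\exp(-c\eta^2pe^{-u})$, at most $pe^{-u}$ values exceed $y_+$ and more than $pe^{-u}$ exceed $y_-$. Hence, except with probability $3e^{-cL^2}$,
$$|\widehat Q_g(u;z)-Q(u;z)|\le C(\eta+L^Mg^\gamma).\tag{18}$$
Let $\Omega_n$ be the event that (18) holds for all $z\in\mathcal Z$, both for the three pairs $(g,u)=(g_0,1.1^jt_0)$, $j=0,1,2$, and for all pairs $(e^{-j},u)$ as above with integers $u$ and $1\le j\le L$. The set $\mathcal Z$ is independent of the first half of the sample, and there are $O(nL^2)$ cases. Thus $\mathbb P(\Omega_n)\to1$.

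For the first three pairs, the bound (18) is $O(n^{-c})$, since $1.21\cdot2/3<7/8$. Concavity of $D_\tau$ gives $D_\tau(t_0)\ge2d/3-1$, so $b_\tau(t_0)=O(\delta^{2/3})$. By (A1),
$$J_j(z)=(1.1^jt_0)^{\tau(z)}D_{\tau(z)}(1.1)\big(\theta(z)+O(\delta^{2/3})\big).$$
Therefore $\tilde\tau(z)-\tau(z)=O(\delta^{2/3})$ and $\tilde\theta(z)-\theta(z)=O(\delta^{2/3}\ln L)$.

It follows that $m\sim d\ln L=o(L)$. For the pair $(e^{-m},t')$ we have $\eta\le Le^{-m/2}$. The bound (18) is then $O(L^Me^{-\gamma m/2})=o(\delta/L)$.

Since $mL^{\tau-1}=o(d)$, admissibility gives $b_\tau(t')\le\delta^{3/4}e^{o(d)}=O(\delta^{2/3})$. Consequently,
$$Q'(u;z)=\tilde\theta(z)u^{\tilde\tau(z)-1}\big(1+O^*(\delta^{2/3})\big)\asymp L^{\tau-1},\qquad t'\le u\le t+1.\tag{19}$$
Integrating over $[t',t]$, whose length is $O^*(1)$, we obtain
$$\tilde Q(t;z)-Q(t;z)=L^{\tau-1}O^*(\delta^{2/3}).$$
By (19) on $[t-1,t+1]$, this is the last claim. ■

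**Lemma 3** *Let $W_i(t):=V_i(t)/\mu_{\tau(X_i)}(t)$. On $\Omega_n$, for $X_i\in\mathcal Z$ and $\mathcal F$-measurable admissible $t$,*
$$\mathbb E(W_i(t)|\mathcal F)=\theta(X_i)+\bar\varepsilon+O^*(\delta^{4/3}),\qquad|\bar\varepsilon|\le(1+o(1))b_\tau(t).$$
*Moreover, $\operatorname{Var}(W_i(t)|\mathcal F)\sim\theta^2e^t$ and $\mathbb E(|W_i(t)|^3|\mathcal F)\le Ce^{2t}$.*

**Proof:** We drop the argument $X_i$ from $Q$ and $\tilde\sigma$. By Lemma 2, given $\mathcal F$, $V_i(t)$ is distributed as
$$\tilde\sigma+e^t\big(Q(E)-Q(t+\Delta)-\tilde\sigma\big)\mathbb 1_{\{E>t+\Delta\}}.$$
By Fubini's theorem, its mean is
$$\tilde\sigma(1-e^{-\Delta})+\int_\Delta^\infty Q'(t+u)e^{-u}du=\int_0^\infty Q'(t+u)e^{-u}du-\int_0^\Delta\big(Q'(t+u)-\tilde\sigma\big)e^{-u}du.$$
By (A1), the first integral on the right is $\mu_{\tau(X_i)}(t)(\theta(X_i)+\bar\varepsilon)$, with $|\bar\varepsilon|\le b_{\tau(X_i)}(t)\sim b_\tau(t)$. By (19), the integrand of the second is $\tilde\sigma\,O^*(\delta^{2/3})$, and its range has length $O^*(\delta^{2/3})$. Since $\tilde\sigma\sim\theta\mu_{\tau(X_i)}(t)$, the formula for the mean follows.

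The event $\{E>t+\Delta\}$ has probability $(1+o(1))e^{-t}$. Given this event, $(Q(E)-Q(t+\Delta))/\tilde\sigma$ is distributed as
$$\zeta:=\tilde\sigma^{-1}\int_0^{E'}Q'(t+\Delta+u)\,du,$$
with $E'$ standard exponential. By (A1) and Lemma 2, $|\zeta-E'|\le o(1)E'+CE'^2/L$. Thus $\mathbb E(\zeta-1)^2\to1$ and $\mathbb E|\zeta-1|^3\le C$. As the mean of $W_i(t)$ is bounded, the other two claims follow. ■

**Lemma 4** *For each order $s$, the following hold on $\Omega_n$ for large $n$, outside an event in $\mathcal F$ of probability at most $1/n$.*

*(a) If $w_i\ne0$, then $X_i\in\mathcal Z$. Moreover, $\sum_i|w_i|\to1$, $N\sum_iw_i^2\to1$ and $\max_i|w_i|\le C/N$.*

*(b) If, on $B(x,h)$, a function $f(z)$ is within $K\|z-x\|^s$ of a polynomial of degree less than $s$, then $|\sum_iw_if(X_i)-f(x)|\le CKr_sL^{-s}$.*

*(c) If $1\le k'\le L^6r_s^{-2}$, then $t=\ln(N/k')$ is admissible, $t\sim L$, and $b_\tau(t)\le(1+o(1))r_s$.*

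**Proof:** Condition on a first half of the sample for which $\tilde\tau(x)$ satisfies the bound of Lemma 2. Then $h$ is fixed and $\tilde r_s\sim r_s$. By Lemma 1(ii), $h\le\delta^{1/(2s_1)}$ and $n(h/L)^q=n^{1-o(1)}$.

By Bernstein's inequality, except with probability $1/n$, we have $N\asymp n(h/L)^q$, the number $\bar N$ of second-half covariates in $B(x,h)$ satisfies $\bar N\asymp nh^q$, and $(nh^q)^{-1}\sum_j\Pi_j\Pi_j^\top$ is within $o(1)$ of its expectation. This expectation dominates the positive definite matrix $c\int_{B(0,1)}\Pi(u)\Pi(u)^\top du$.

Since $\|\Pi(0)-\sum_jw_j^0\Pi_j\|\le C/L$, we get $|w_i-w_i^0|\le C/(L\bar N)$ for the $\bar N$ indices concerned. This proves (a).

By construction, $\sum_iw_i\Pi_i=\Pi(0)$. The error in (b) is therefore at most $Kh^s\sum_i|w_i|\le CKr_sL^{-s}$.

Finally, (2) gives
$$L\ge t\ge L+(2+q/s)\ln r_s-C\ln L=T_s-O(\ln L).$$
As $b_\tau$ is decreasing, (c) follows from Lemma 1(ii). ■
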